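\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}

\newcommand{\co}[1]{\langle\![#1]\!\rangle}
\newcommand{\hK}{\widehat{K}}
\newcommand{\CAL}{\mathbf{CAL}}
\newcommand{\GAL}{\mathbf{GAL}}
\newcommand{\CL}{\mathbf{CL}}
\newcommand{\PCL}{\mathbf{PCL}}
\newcommand{\Pos}{\mathit{Pos}}
\newcommand{\Pl}{\mathit{Pl}}
\newcommand{\Inv}{\mathit{Inv}}
\newcommand{\is}{\mathsf{is}}
\newcommand{\up}{{\uparrow}}

\title{The Coalition Logic of Public Announcements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coalition Announcement Logic ($\CAL$) describes what coalitions can enforce by simultaneous truthful public announcements. It is known to satisfy the axioms of Coalition Logic, and further principles in the language of that logic have been proved or refuted one at a time. We determine all of them. Fix a finite set of at least two agents. A scheme built from Boolean and coalition operators is valid on all epistemic models, under all substitutions of $\CAL$ formulas, if and only if it is derivable in Coalition Logic with two more axioms, reflexivity and persistence. Although $\CAL$ is undecidable, this set of schemes is PSPACE-complete. The proof rests on a representation theorem: every countable, reflexive and persistent concurrent game is reproduced, with the powers of all coalitions in all rounds, by announcements in some infinite epistemic model. We also show that the valid schemes remain decidable when fixed-point operators for iterated announcements are added.
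\end{abstract}

\section{Introduction}

Suppose that Ann and Bob are planning a surprise party for Cath, and that the three of them meet for lunch. Bob can make sure that Cath finds out about the party, whatever Ann says. Ann and Bob together can make sure that she does not, whatever Cath says. If the conversation goes on for another round, the pair can keep the secret by staying silent. The reason has nothing to do with parties. Anything that Cath can say after hearing the others, she could have said in the first round in the form `if you tell me this, then I will know that.' So a goal that a coalition can secure by an announcement is also a goal that it can maintain. In games with arbitrary actions this fails: a chess player who can protect her queen for one move may be unable to protect it for two. We ask what else distinguishes games of announcements from games in general.

The setting for this question is Coalition Announcement Logic ($\CAL$) \cite{agotnes08}. It extends Public Announcement Logic \cite{plaza} with formulas $\co{G}\varphi$, meaning that the agents in $G$ have truthful announcements after which $\varphi$ holds, regardless of the simultaneous announcements of the others. The operator is modelled on that of Pauly's Coalition Logic ($\CL$) \cite{pauly}. Its counterpart without opponents is studied in Group Announcement Logic ($\GAL$) \cite{agotnes10}. Both $\CAL$ and $\GAL$ are undecidable \cite{agotnes16}.

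Galimullin and Alechina \cite{ga18} (see also \cite{galimullin21}) showed that the axioms of $\CL$ hold in $\CAL$, and examined several principles with nested operators. They proved $\co{G}\co{G}\varphi\to\neg\co{A\setminus G}\neg\varphi$, refuted $\co{G\cup H}\varphi\to\co{G}\co{H}\varphi$, and conjectured that $\co{G}\co{G}\varphi\to\co{G}\varphi$ fails. Dolgorukov \cite{dolgorukov} has recently confirmed the conjecture with a five-state model. Call a formula of $\CL$ a \emph{law} if it is valid in $\CAL$ whichever $\CAL$ formulas are substituted for its variables. As far as we know, no description of the set of all laws has been given, and it has not been known whether this set is decidable.

Our main result is that, for any finite set of at least two agents, the laws are axiomatised by $\CL$ together with
\[
\co{\emptyset}\varphi\to\varphi
\qquad\text{and}\qquad
\co{G}\varphi\to\co{G}(\varphi\wedge\co{G}\varphi)
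\]
(Theorem \ref{thm:complete}). The first axiom holds because everybody may stay silent, and the second is the observation about Ann and Bob. We call the resulting system Persistent Coalition Logic ($\PCL$). Completeness follows from a representation theorem (Theorem \ref{thm:rep}): every countable concurrent game with the two corresponding properties can be reproduced by announcements. This is a counterpart, for announcements, of the representation of effectivity functions by strategic games \cite{pauly,gjt}. For a fixed set of agents we further show that the set of laws is PSPACE-complete, and that it stays decidable in the richer language of the alternating-time $\mu$-calculus (Theorems \ref{thm:pspace} and \ref{thm:mu}). These results concern schemes, and do not axiomatise the whole of $\CAL$. Our countermodels are infinite, use infinitely many propositional variables, and have goals that contain the operator of the grand coalition.

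Asking for the principles that survive all substitutions goes back to provability logic \cite{solovay} and to the modal logic of forcing \cite{hl}, from which we borrow the word `button'. For public announcements without quantifiers the question was answered in \cite{hhi}. Our models build on two known phenomena. One is that an announcement can destroy a distinction needed for a later announcement \cite{alechina23,dolgorukov}. The other is that a single announcement cannot separate an unnamed state from infinitely many named ones, while quantified formulas can detect more than announcements can \cite{nofmp}.

\section{Persistent Coalition Logic}
\subsection{Syntax and Semantics}

We fix a set of agents $A=\{1,\dots,n\}$ with $n\geq 2$, and a countably infinite set $P$ of propositional variables. These assumptions apply to all results below.

\begin{definition}[Languages]
The language $\mathcal{L}_{CAL}$ is given by
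\[
\varphi ::= p \mid \neg\varphi \mid (\varphi\wedge\varphi) \mid K_a\varphi \mid [\varphi]\varphi \mid \co{G}\varphi,
\]
where $p\in P$, $a\in A$ and $G\subseteq A$. A formula is \emph{epistemic} if its only modalities are the $K_a$, and it is a \emph{scheme} if its only modalities are the $\co{G}$. We write $\hK_a$ for $\neg K_a\neg$, $\Box$ for $\co{\emptyset}$, and $\Diamond$ for $\co{A}$.
\end{definition}

An \emph{epistemic model} $M=(W,\sim,V)$ consists of a non-empty set of states, an equivalence relation $\sim_a$ for each agent, and a valuation $V:P\to\mathcal{P}(W)$. Its restriction to the states satisfying $\varphi$ is $M^\varphi$. The symbols $\psi_G$ and $\chi_G$ range over conjunctions $\bigwedge_{a\in G}K_a\psi_a$ with all $\psi_a$ epistemic. The empty conjunction is $\top$.

\begin{definition}[Semantics]
Variables and Boolean connectives are interpreted as usual, and
\[
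\begin{array}{lcl}
(M,w)\models K_a\varphi &\text{iff}& (M,v)\models\varphi\text{ for all }v\sim_a w,\\
(M,w)\models[\psi]\varphi &\text{iff}& (M,w)\models\psi\text{ implies }(M^\psi,w)\models\varphi,\\
(M,w)\models\co{G}\varphi &\text{iff}& \exists\psi_G\,\forall\chi_{A\setminus G}:\ (M,w)\models\psi_G\wedge[\psi_G\wedge\chi_{A\setminus G}]\varphi.
\end{array}
\]
\end{definition}

The language of $\GAL$ has operators $[G]$ in place of $\co{G}$, where $[G]\varphi$ holds if $[\psi_G]\varphi$ holds for all $\psi_G$. Thus $\Box$ and $\Diamond$ have the same truth conditions as $[A]$ and $\neg[A]\neg$.

\begin{definition}[Law]
For a scheme $\varphi$ and a substitution $\sigma:P\to\mathcal{L}_{CAL}$, let $\varphi^\sigma$ be the result of replacing each $p$ by $\sigma(p)$. The scheme is a \emph{law} if, for every $\sigma$, the formula $\varphi^\sigma$ is true at all states of all epistemic models.
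\end{definition}

For example, $p\to\Box p$ is valid, since announcements do not change facts. It is not a law, since announcements can remove ignorance.

Schemes can also be interpreted in concurrent games.

\begin{definition}[Game frame]
A \emph{game frame} $\mathcal{G}=(S,\mathit{Act},o)$ has a non-empty set $S$ of states and a non-empty set $\mathit{Act}_a(s)$ of actions for each agent $a$ and state $s$. A \emph{joint action} of $G$ at $s$ is an element of $\prod_{a\in G}\mathit{Act}_a(s)$, and a \emph{profile} is a joint action of $A$. Every profile $x$ at $s$ has an \emph{outcome} $o(s,x)\in S$, and these outcomes are the \emph{successors} of $s$. The frame is finite (countable) if $S$ and all action sets are.

A joint action \emph{forces} $X\subseteq S$ if all profiles extending it have outcomes in $X$. Let $E_G(X)$ be the set of states at which $G$ has a joint action that forces $X$. Under a valuation $\lambda:P\to\mathcal{P}(S)$, the scheme $\co{G}\varphi$ has truth set $E_G(X)$, where $X$ is the truth set of $\varphi$.
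\end{definition}

\begin{definition}[Reflexivity and persistence]
A game frame is \emph{reflexive} if each state is its own successor, or equivalently if $X\subseteq E_A(X)$ for all $X$. It is \emph{persistent} if $E_G(X)\subseteq E_G(X\cap E_G(X))$ for all $G$ and $X$.
\end{definition}

In a persistent frame the successor relation is transitive. To see this, take $G=\emptyset$ and let $X$ be the set of successors of a given state.

\begin{definition}[Morphism]
A \emph{morphism} from $\mathcal{G}$ to $\mathcal{G}'$ is a map $f:S\to S'$ such that $f^{-1}(E'_G(X))=E_G(f^{-1}(X))$ for all $G\subseteq A$ and $X\subseteq S'$.
\end{definition}

Morphisms compose. By induction, a scheme is true at $f(s)$ under $\lambda$ if and only if it is true at $s$ under the valuation $p\mapsto f^{-1}(\lambda(p))$.

\begin{definition}[Announcement game]
The \emph{announcement game} $\mathcal{A}(M,w)$ is the following game frame. Its states are the submodels $N$ obtained from $M$ by finite sequences of updates with formulas $\psi_A$, each true at $w$ when it is announced. The actions of $a$ at $N$ are the epistemic formulas $\psi$ with $(N,w)\models K_a\psi$. The outcome of $(\psi_a)_{a\in A}$ is $N^\theta$, where $\theta=\bigwedge_{a\in A}K_a\psi_a$. A substitution $\sigma$ gives the valuation $\lambda_\sigma(p)=\{N:(N,w)\models\sigma(p)\}$.
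\end{definition}

A counter-announcement that is false at $w$ satisfies the clause for $\co{G}$ vacuously. Hence, by induction on the scheme $\varphi$,
\begin{equation}\label{eq:game}
(N,w)\models\varphi^\sigma\quad\text{iff}\quad\varphi\text{ is true at }N\text{ in }\mathcal{A}(M,w)\text{ under }\lambda_\sigma.
\end{equation}

\subsection{Axiomatisation and Some Logical Properties}

\begin{definition}[Axiom system]
$\PCL$ is the set of schemes derivable in the following system.
\[
\begin{array}{ll}
(C0)&\text{propositional tautologies},\\
(C1)&\neg\co{G}\bot,\\
(C2)&\co{G}\top,\\
(C3)&\neg\Box\neg\varphi\to\Diamond\varphi,\\
(C4)&\co{G}(\varphi\wedge\psi)\to\co{G}\varphi,\\
(C5)&\co{G}\varphi\wedge\co{H}\psi\to\co{G\cup H}(\varphi\wedge\psi),\text{ where }G\cap H=\emptyset,\\
(T)&\Box\varphi\to\varphi,\\
(\mathit{Per})&\co{G}\varphi\to\co{G}(\varphi\wedge\co{G}\varphi),\\
(R0)&\text{from }\varphi\text{ and }\varphi\to\psi\text{ infer }\psi,\\
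(R1)&\text{from }\varphi\leftrightarrow\psi\text{ infer }\co{G}\varphi\leftrightarrow\co{G}\psi.
\end{array}
\]
\end{definition}

Without $T$ and $\mathit{Per}$ this is $\CL$, which is sound on all game frames \cite{pauly}. So $\PCL$ is sound on reflexive persistent frames. The next proof uses the conditional announcements of \cite[Proposition 2.10]{ga18}.

\begin{proposition}[Soundness]\label{prop:sound}
Every announcement game is countable, reflexive and persistent. Hence every theorem of $\PCL$ is a law.
\end{proposition}

\begin{proof}
The game is countable because the language is, and reflexive because everybody can play $\top$. Suppose that $(\psi_a)_{a\in G}$ forces $X$ at $N$. Extend it to any profile $(\psi_a)_{a\in A}$, and put $\theta=\bigwedge_{a\in A}K_a\psi_a$. Then $N^\theta\in X$. For persistence it suffices to show that $G$ forces $X$ at $N^\theta$ when all its members play $\top$.

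Let $\chi_b$, for $b\notin G$, be actions at $N^\theta$. Public announcements can be eliminated from quantifier-free formulas \cite{plaza}, so $\psi_b\wedge[\theta]\chi_b$ is equivalent to an epistemic formula $\chi'_b$. At a state satisfying $\theta$, the formula $K_b[\theta]\chi_b$ holds in $N$ if and only if $K_b\chi_b$ holds in $N^\theta$. Therefore $\chi'_b$ is an action of $b$ at $N$. Moreover, the profile of the $\psi_a$ ($a\in G$) and the $\chi'_b$ at $N$ has the same outcome as the profile of $\top$ and the $\chi_b$ at $N^\theta$. This outcome lies in $X$, as required. The last claim follows from \eqref{eq:game}.
\end{proof}

The principles proved semantically in \cite[Propositions 2.11--2.13]{ga18} are special cases of items 1 and 3 below.

\begin{proposition}\label{prop:derived}
If $\varphi\to\psi$ is in $\PCL$, then so is $\co{G}\varphi\to\co{G}\psi$. The following are in $\PCL$:
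\begin{enumerate}
\item $\co{G}\varphi\to\co{H}\varphi$, where $G\subseteq H$;
\item $\co{G}\varphi\to\co{G}\co{G}\varphi$;
\item $\co{G_1}\cdots\co{G_k}\varphi\to\neg\co{H}\neg\varphi$, where $k\geq1$ and $H$ is disjoint from every $G_i$;
\item $\Diamond\varphi\leftrightarrow\neg\Box\neg\varphi$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix \ref{app:proofs}.
\end{proof}

\subsection{Representation}

We now prove a converse of Proposition \ref{prop:sound}. The proof passes through a combinatorial game which isolates the way in which one announcement can make another impossible.

\begin{definition}[Cutting game]
A \emph{board} is a countable rooted forest $B$ in which every vertex has finitely many ancestors. Every vertex has an \emph{owner} in $A$, different from the owner of its parent. We write $B_a$ for the set of vertices owned by $a$. A \emph{position} is a finite set $F\subseteq B$, thought of as the vertices cut so far. A vertex is \emph{live} in $F$ if neither it nor any of its ancestors is in $F$.

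The states of the \emph{cutting game} $\mathcal{C}(B)$ are the positions. An action of $a$ at $F$ is a finite, possibly empty, set $D_a\subseteq B_a$ of vertices live in $F$. The outcome of a profile is $F\cup\bigcup_{a\in A}D_a$.
\end{definition}

For example, suppose that Ann owns a root and Bob owns its child. Bob can cut the child before Ann cuts the root, or in the same round, but not afterwards.

First we simulate persistent games by cutting games. A position will record a finite play, one round per tree. Agents choose policies by cutting buttons, and an agent who chooses nothing keeps her old policy. Cutting a gate ends a round and freezes its record. Agents can also cut vertices for future rounds in advance. However, any opponent can make such preparations irrelevant by sending the play to an unused tree.

\begin{proposition}\label{prop:board}
Let $\mathcal{G}$ be a countable, reflexive and persistent game frame, and let $s_0$ be a state of it. There are a board $B$ and a morphism $f:\mathcal{C}(B)\to\mathcal{G}$ with $f(\emptyset)=s_0$.
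\end{proposition}

\begin{proof}
\emph{Policies.} A \emph{policy} for $a$ is a function $\pi$ with $\pi(s)\in\mathit{Act}_a(s)$ for all $s\in S$. There are countable sets $\Pi_a$ of policies with the following properties.
\begin{enumerate}
\item[(i)] Every action of $a$ at a state $s$ is $\pi(s)$ for some $\pi\in\Pi_a$.
\item[(ii)] If $G\neq\emptyset$ and $s\in E_G(X)$, then there are $Y\subseteq X$ and $\pi_a\in\Pi_a$ ($a\in G$) such that $(\pi_a(t))_{a\in G}$ forces $Y$ at every $t\in Y\cup\{s\}$.
\end{enumerate}
Countably many policies clearly suffice for (i). For (ii), consider each of the countably many triples consisting of a state $s$, a coalition $G\neq\emptyset$ and a joint action of $G$ at $s$. Let $X_0$ be the set of outcomes of the profiles extending this joint action, and let $Y=X_0\cap E_G(X_0)$. By persistence, $Y\cup\{s\}\subseteq E_G(X_0)\subseteq E_G(Y)$. Choose a joint action forcing $Y$ at each state of $Y\cup\{s\}$, choose arbitrary actions elsewhere, and add the resulting policies to the sets $\Pi_a$.

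List $\Pi_a$ as $\pi_{a,1},\pi_{a,2},\dots$, with every member occurring infinitely often.

\emph{The board.} For each finite sequence $h$ of natural numbers, $B$ has one tree, called \emph{stage} $h$. It starts with a path of \emph{gates} $\gamma_{h,1},\dots,\gamma_{h,n}$, where $\gamma_{h,1}$ is the root and $a$ owns $\gamma_{h,a}$. For each agent $a$ and each $k\geq1$ it has a \emph{button} $\beta_{h,a,k}$ owned by $a$. If $a\neq n$, this button is a child of $\gamma_{h,n}$. The button $\beta_{h,n,k}$ is a child of an auxiliary vertex $\zeta_{h,k}$, which is owned by agent 1 and is a child of $\gamma_{h,n}$.

A stage is \emph{closed} in $F$ if $F$ contains one of its gates, and \emph{open} otherwise. Let $k_a(h,F)$ be the largest $k$ with $\beta_{h,a,k}\in F$, or $0$ if there is none. Put $k(h,F)=\max_a k_a(h,F)$.

\emph{The map.} The \emph{run} of $F$ is a sequence of triples $(h_i,s_i,\rho^i)$, each consisting of a stage, a state, and a policy $\rho^i_a$ for every agent. It starts with the empty sequence $h_0$, the given state $s_0$, and $\rho^0_a=\pi_{a,1}$. If $h_i$ is open in $F$, the run stops. Otherwise
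\[
\rho^{i+1}_a=\begin{cases}\pi_{a,k}&\text{if }k=k_a(h_i,F)>0,\\ \rho^i_a&\text{if }k_a(h_i,F)=0,\end{cases}
\qquad
s_{i+1}=o\bigl(s_i,(\rho^{i+1}_a(s_i))_{a\in A}\bigr),
\]
and $h_{i+1}$ is $h_i$ followed by the number $k(h_i,F)$. The run is finite because $F$ is. Let $f(F)$ be its last state. In particular, $f(\emptyset)=s_0$.

A closed stage has no live buttons. So if $F'$ is a successor of $F$, then the run of $F$ is an initial segment of the run of $F'$. The successor relation of $\mathcal{G}$ is reflexive and transitive, and hence
\begin{equation}\label{eq:succ}
f(F')\text{ is a successor of }f(F).
\end{equation}

Fix $F$, and let $(h,s,\rho)$ be the last triple of its run. We must show that $s\in E_G(X)$ if and only if $F\in E_G(f^{-1}(X))$. Call $k\geq1$ \emph{fresh} for a position $F^+\supseteq F$ if, for every $j\geq k$, the set $F^+$ contains no $\beta_{h,a,j}$, no $\zeta_{h,j}$, and no vertex of a stage that begins with $hj$. All sufficiently large numbers are fresh, and any number above a fresh one is fresh. If $k$ is fresh, then $\{\gamma_{h,a},\beta_{h,a,k}\}$ is an action of $a$ at $F$. We call it \emph{submitting $\pi_{a,k}$ with index $k$}. Every policy in $\Pi_a$ can be submitted with a fresh index.

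\emph{From left to right.} Let $s\in E_G(X)$. If $G=\emptyset$, apply \eqref{eq:succ}. Otherwise take $Y$ and $\pi_a$ from (ii), and let each $a\in G$ submit $\pi_a$ with an index fresh for $F$. Let $F'$ be any resulting outcome. Stage $h$ is closed in $F'$. Only $a$ can cut her own buttons, so at this stage the run of $F'$ assigns $\pi_a$ to each $a\in G$. The number $k(h,F')$ is fresh for $F$. Hence the later stages of the run contain no vertex of $F$, and so no button of $F'$ owned by a member of $G$. Thus the members of $G$ keep the policies $\pi_a$ to the end of the run. By (ii), all new states of the run lie in $Y$. There is at least one new state, so $f(F')\in X$.

\emph{From right to left.} Let $s\notin E_G(X)$. If $G=A$, then no successor of $s$ is in $X$, and we apply \eqref{eq:succ}. Otherwise consider any joint action of $G$ at $F$, and let $D$ be the set of vertices it cuts. For $a\in G$ put $\rho'_a=\pi_{a,k}$ if $k=k_a(h,F\cup D)>0$, and $\rho'_a=\rho_a$ otherwise. The joint action $(\rho'_a(s))_{a\in G}$ extends to a profile at $s$ with an outcome $t\notin X$. Using (i), let each agent outside $G$ submit a policy that prescribes her action in this profile, with an index fresh for $F\cup D$. Let $F'$ be the outcome. Since $G\neq A$, stage $h$ is closed in $F'$, and the run moves from $s$ to $t$. The number $k(h,F')$ is fresh for $F\cup D$, so the next stage contains no vertex of $F'$. The run stops there, and $f(F')=t\notin X$.
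\end{proof}

Next we turn cutting games into epistemic models. Fix a board $B$. Let $\Pos$ be its set of positions, which we take to be disjoint from $B$, and fix a valuation $\lambda:P\to\mathcal{P}(\Pos)$.

The model will have infinitely many copies of the board, called levels. An announcement mentions finitely many variables, so it treats almost all levels alike, and on those levels it can only remove live vertices. Each level also carries a table for $\lambda$, encoded by the absence of certain states. An announcement can damage the table on only finitely many levels, while formulas with $\Diamond$ can read it.

\begin{definition}[Model of a board]\label{def:model}
The set of \emph{tags} of agent $a$ is $T_a=B_a\cup\Pos$. The \emph{levels} are the elements of $\mathbb{N}\cup\{\infty\}$. An \emph{$a$-node} is a pair of a tag in $T_a$ and a level. A \emph{point} $x$ consists of an $a$-node $x_a=(t_a,l_a)$ for every agent $a$. We use the following relations on tuples $(t_1,\dots,t_n)$ of tags:
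\[
\begin{array}{ll}
\mathit{Val}_p\ (p\in P):& t_1\in\lambda(p);\\
\mathit{In}:& t_1\in\Pos\text{ and }t_2=\{v\}\text{ for some }v\in t_1;\\
\mathit{Out}:& t_1\in\Pos\text{ and }t_2=\{v\}\text{ for some }v\in B\setminus t_1;\\
\mathit{Eq}:& t_1=t_2\in\Pos;\\
\mathit{See}_i\ (i=1,2):& t_i=\{v\}\text{ and }t_a=v\text{ for some agent }a\text{ and some }v\in B_a.
\end{array}
\]
For such a relation $R$, an \emph{$R$-point} is a point whose nodes all have the same finite level and whose tags satisfy $R$. The next table lists countably many \emph{colours}, together with the condition under which a point $x$ \emph{admits} each of them.
\[
\begin{array}{ll}
\mathit{white}&\text{always};\\
\mathit{name}_{a,t,m}\ \ (t\in T_a,\ m\in\mathbb{N})&x_a=(t,m);\\
c_v\ \ (v\in B_a\text{ a root})&t_a=v;\\
c_v\ \ (v\in B_a\text{ with parent }u\in B_b)\quad&l_a=l_b\text{ and }(t_a,t_b)\neq(v,u);\\
\mathit{ord}&l_1\geq l_2;\\
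d_R\ \ (R\text{ one of the relations above})&x\text{ is not an $R$-point}.
\end{array}
\]
The states of $M$ are the pairs $(x,c)$ such that $x$ admits $c$. We put $(x,c)\sim_a(y,d)$ iff $x_a=y_a$. The colours other than white are identified with distinct variables, each true exactly at the states of that colour. All other variables are false everywhere. The state $w$ is the white state all of whose nodes are $(\emptyset,\infty)$.
\end{definition}

Suppose that for each $a$ we have a set $U_a$ of $a$-nodes containing $(\emptyset,\infty)$. The restriction $N$ of $M$ to the points in $\prod_aU_a$ is called a \emph{rectangle}. Since every point admits white, the $\sim_a$-classes of $N$ correspond to the nodes in $U_a$. So we may speak of the truth of a formula $K_a\psi$, or of a Boolean combination of such formulas, at an $a$-node. We say that $N$ \emph{shows} a position $F$ \emph{from level} $m_0\in\mathbb{N}$ if
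\[
(t,m)\in U_a\iff t\notin F\qquad\text{for all }a\in A,\ t\in T_a\text{ and }m_0\leq m\leq\infty.
\]
In particular, all nodes with tags in $\Pos$ are present on these levels. A rectangle shows at most one position, and $M$ shows $\emptyset$.

Let $N$ show $F$. An epistemic formula $\psi$ \emph{cuts} $D\subseteq B_a\setminus F$ for $a$ if, on all sufficiently high levels $m$ including $\infty$, the formula $K_a\psi$ is false at $(t,m)\in U_a$ exactly when $t\in D$. A formula cuts at most one set.

\begin{lemma}\label{lem:moves}
Let $N$ be a rectangle that shows $F$ from level $m_0$, and let $a\in A$.
\begin{enumerate}
\item Every finite set $D\subseteq B_a$ of vertices live in $F$ is cut for $a$ by some epistemic $\psi$ with $(N,w)\models K_a\psi$.
\item Every epistemic $\psi$ with $(N,w)\models K_a\psi$ cuts for $a$ a finite set of vertices live in $F$.
\end{enumerate}
\end{lemma}

\begin{proof}
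(1) For a live vertex $v\in B_b$, put $\delta_v=\hK_bc_v$ if $v$ is a root, and $\delta_v=\neg\hK_b(c_v\wedge\delta_u)$ if $v$ has parent $u$. We claim that, for $(t,m)\in U_b$ with $m\geq m_0$, the formula $\delta_v$ holds at $(t,m)$ iff $t=v$. For roots this is immediate. Otherwise $u$ is live, and we may assume the claim for $u$. Then $\hK_b(c_v\wedge\delta_u)$ holds at $(t,m)$ iff $c_v$ is admitted by a point of $N$ in which $b$ has node $(t,m)$ and the owner of $u$ has node $(u,m)$. The latter node is present, so this happens iff $t\neq v$. This proves the claim, and $\psi=\bigwedge_{v\in D}\neg\delta_v$ is as required.

(2) Let $Q$ be the set of variables in $\psi$. Let $J$ consist of the live vertices $v$ with $c_v\in Q$ and of their parents. Then $J$ is a finite set of live vertices. Choose a finite $m_1\geq m_0$ above all levels mentioned by the names in $Q$. Call levels from $m_1$ to $\infty$, and the nodes on them, \emph{high}, and call the others \emph{low}. For $z,z'\in U_b$, put $z\approx z'$ if $z=z'$, or if both nodes are high and their tags are equal or both outside $J$. For states of $N$, put $(x,c)\mathrel{Z}(x',c')$ if $x_b\approx x'_b$ for all $b$, and either $c=c'$ or neither colour is in $Q$.

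We show that $Z$ is a bisimulation with respect to the variables in $Q$. It is symmetric and respects these variables. So it suffices, given a state $(y,d)$ of $N$, an agent $e$ and a node $z\approx y_e$, to find a $Z$-related state whose $e$-node is $z$. We may assume that $z\neq y_e$, so that both nodes are high. If $d\notin Q$, replace $y_e$ by $z$ and take the white state.

Suppose that $d\in Q$. If $d$ is of the form $d_R$, let $l$ be a high level different from that of $z$. Otherwise let $l$ be the level of $z$. Define a point $y'$ by $y'_e=z$ and, for $b\neq e$,
\[
y'_b=\begin{cases}
y_b&\text{if }y_b\text{ is low},\\
(t,l)&\text{if }y_b\text{ is high and has tag }t\in J,\\
(\emptyset,l)&\text{otherwise}.
\end{cases}
\]
Then $y'_b\in U_b$ and $y'_b\approx y_b$ for all $b$. It remains to check that $y'$ admits $d$.

\emph{Case $d$ is a name.} The named node is low, so it is unchanged.

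\emph{Case $d=c_v$ for a root $v\in B_b$.} If $y_b$ is low, it is unchanged. If it is high, then $v\notin F$, so $v$ is live and $v\in J$. Hence $y'_b$ has tag $v$ as well.

\emph{Case $d=c_v$ for $v\in B_b$ with parent $u\in B_{b'}$.} The nodes $y_b$ and $y_{b'}$ have the same level. If it is low, they are unchanged. Otherwise $y'_b$ and $y'_{b'}$ both have level $l$. Suppose that their tags are $v$ and $u$. Then $v\notin F$. One of $b,b'$ differs from $e$, so by the definition of $y'$ one of $v,u$ is in $J$. In either case $v$ is live. Since $c_v\in Q$, both $v$ and $u$ are in $J$. But then $y_b$ and $y_{b'}$ also have tags $v$ and $u$, which is impossible because $y$ admits $c_v$.

\emph{Case $d=\mathit{ord}$.} Low nodes are unchanged, and all high nodes move to a single high level. This preserves $l_1\geq l_2$.

\emph{Case $d=d_R$.} There is an agent $b\neq e$, and the level of $y'_b$ differs from that of $y'_e$. So $y'$ is not an $R$-point.

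By bisimulation invariance, $K_a\psi$ has the same truth value at $\approx$-equivalent $a$-nodes. It is true at $(\emptyset,\infty)$, and hence at all high nodes of $U_a$ with tags outside $J$. For each $v\in J\cap B_a$ it has a single truth value on the high nodes with tag $v$. So $\psi$ cuts a subset of $J\cap B_a$.
\end{proof}

The formulas that read the table are as follows:
\begin{align*}
\is(R)&:=\Diamond K_1\neg d_R,\\
\mathit{uncut}&:=\hK_2\,\is(\mathit{See}_2)\vee\hK_2\bigl(\is(\mathit{Eq})\wedge\hK_1\,\is(\mathit{See}_1)\bigr),\\
\theta_p&:=\hK_1\,\is(\mathit{Val}_p)\wedge K_1\bigl(\is(\mathit{In})\to\neg\mathit{uncut}\bigr)\wedge K_1\bigl(\is(\mathit{Out})\to\mathit{uncut}\bigr),\\
\sigma(p)&:=K_1\bigl(\hK_2\,\is(\mathit{Eq})\to\hK_2(\mathit{ord}\wedge\theta_p)\bigr).
\end{align*}

\begin{lemma}\label{lem:read}
If a rectangle $N$ shows $F$, then $(N,w)\models\sigma(p)$ iff $F\in\lambda(p)$.
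\end{lemma}

\begin{proof}
We first show that $\is(R)$ holds at a state $(x,c)$ of $N$ iff $x$ is an $R$-point. If $x$ is an $R$-point, then each node $x_a=(t_a,m)$ has a name. Announcing $\bigwedge_aK_a\hK_a\mathit{name}_{a,t_a,m}$ leaves exactly the states with point $x$, and none of them has colour $d_R$. If $x$ is not an $R$-point, then $(x,d_R)$ is a state of $N$ which no agent distinguishes from $(x,c)$. It survives every $\psi_A$ that is true at $(x,c)$, so $K_1\neg d_R$ cannot be made true.

Let $N$ show $F$ from level $m_0$, and let $m_0\leq m<\infty$. Consider the 2-node $(\{v\},m)$. The first disjunct of $\mathit{uncut}$ holds there iff $v\notin F$ and $v\notin B_2$. The second passes to the 1-node $(\{v\},m)$, and holds iff $v\notin F$ and $v\notin B_1$. Here, and below, any remaining agents can be given the node $(\emptyset,m)$. So $\mathit{uncut}$ holds at the 2-node $(\{v\},m)$ iff $v\notin F$.

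Now consider $\theta_p$ at a node $(t,m)\in U_1$. Its first conjunct says that $t$ is a position in $\lambda(p)$. Given this, the second conjunct says that $t\subseteq F$, and the third that $F\subseteq t$. On level $\infty$ the first conjunct is false. So among the 1-nodes of level at least $m_0$, the formula $\theta_p$ holds exactly at the nodes $(F,m)$ with $m$ finite if $F\in\lambda(p)$, and nowhere otherwise.

Finally, $\sigma(p)$ holds at $w$ iff the implication inside it holds at every node of $U_2$. Its antecedent is true only on finite levels, and is true at $(\emptyset,m_0)$. Its consequent says that $\theta_p$ holds at some 1-node of the same or a higher level. By the previous paragraph, the implication holds everywhere if $F\in\lambda(p)$, and fails at $(\emptyset,m_0)$ otherwise.
\end{proof}

\begin{theorem}[Representation]\label{thm:rep}
Let $\mathcal{G}$ be a game frame with a state $s_0$.
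\begin{enumerate}
\item Suppose that $\mathcal{G}$ is countable, reflexive and persistent, and let $\lambda$ be a valuation on it. Then there are a countable epistemic model $M$ with a state $w$, a morphism $f:\mathcal{A}(M,w)\to\mathcal{G}$ and a substitution $\sigma$ such that $f(M)=s_0$ and $\lambda_\sigma(p)=f^{-1}(\lambda(p))$ for all $p$. The only coalition operator in the formulas $\sigma(p)$ is $\Diamond$, and it is not nested.
\item Conversely, suppose that there is a morphism $f:\mathcal{A}(M,w)\to\mathcal{G}$ with $f(M)=s_0$, and that every state of $\mathcal{G}$ is reachable from $s_0$. Then $\mathcal{G}$ is reflexive and persistent.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Proposition \ref{prop:board} gives a board $B$ and a morphism $f_0:\mathcal{C}(B)\to\mathcal{G}$ with $f_0(\emptyset)=s_0$. Construct $M$, $w$ and $\sigma$ as above from $B$ and the valuation $p\mapsto f_0^{-1}(\lambda(p))$.

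Suppose that a state $N$ of $\mathcal{A}(M,w)$ is a rectangle showing $F$. By Lemma \ref{lem:moves}, sending a formula to the set it cuts maps the actions of $a$ at $N$ onto the actions of $a$ at $F$. If each $\psi_a$ cuts $D_a$, then the outcome of $(\psi_a)_{a\in A}$ is a rectangle showing $F\cup\bigcup_aD_a$. By induction, every state $N$ of $\mathcal{A}(M,w)$ is a rectangle showing some position $g(N)$, and $g(M)=\emptyset$. The maps on actions are surjective and commute with outcomes. Hence a joint action forces $g^{-1}(X)$ at $N$ iff its image forces $X$ at $g(N)$, and $g$ is a morphism. Take $f=f_0\circ g$ and apply Lemma \ref{lem:read}.

(2) If $t$ is a successor of $f(N)$, then $f(N)\in E_A(\{t\})$. So $N\in E_A(f^{-1}(\{t\}))$, and $t$ has a preimage. Hence $f$ is surjective, and $f^{-1}$ reflects inclusions. It also commutes with intersections and with each $E_G$. So the inclusions that define reflexivity and persistence pass from $\mathcal{A}(M,w)$ to $\mathcal{G}$.
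\end{proof}

\subsection{Completeness and Decidability}

It remains to satisfy each consistent scheme in a reflexive persistent frame. We adapt the voting games used in completeness proofs for strategic logics \cite{pauly,gvd}. The additional requirement is persistence for all sets of states.

Let $S$ be a finite non-empty set with a preorder $\preceq$, and write $\up s=\{t:s\preceq t\}$. A \emph{pledge} is a pair $(G,Y)$ with $\emptyset\neq G\subseteq A$ and $Y\subseteq S$. Suppose that each $s\in S$ has a set $\Pl(s)$ of pledges. A \emph{pact} at $s$ is a set $\{(G_1,Y_1),\dots,(G_k,Y_k)\}\subseteq\Pl(s)$, with $k\geq0$, in which the $G_i$ are pairwise disjoint. Its \emph{range} is $\up s\cap Y_1\cap\dots\cap Y_k$. The pact is \emph{within} $H$ if all $G_i$ are subsets of $H$.

\begin{lemma}\label{lem:vote}
Suppose that
\begin{enumerate}
\item[(V1)] every pact at every $s\in S$ has a non-empty range, and
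\item[(V2)] if $(G,Y)\in\Pl(s)$ and $t\in Y$, then $(G,Y)\in\Pl(t)$.
\end{enumerate}
Then there is a finite reflexive persistent game frame on $S$ in which, for every $H\neq A$, we have $s\in E_H(X)$ iff $X$ includes the range of some pact at $s$ within $H$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:proofs}.
\end{proof}

By Proposition \ref{prop:derived} we can replace $\Diamond$ by $\neg\Box\neg$ throughout a scheme. So fix a scheme $\varphi_0$ without $\Diamond$, and let $\Sigma$ be the set of its subformulas.

\begin{definition}[Types and demands]
A \emph{type} is a set $\Gamma\subseteq\Sigma$ that obeys the truth tables for the negations and conjunctions in $\Sigma$, and contains $\psi$ whenever it contains $\Box\psi$. Let $\Gamma^\Box$ be the set of its members of the form $\Box\psi$. A \emph{demand} of $\Gamma$ is a triple $(\Gamma^\Box,\Phi,\Psi)$, where
\begin{itemize}
\item $\Phi=\{\co{G_1}\varphi_1,\dots,\co{G_k}\varphi_k\}\subseteq\Gamma$, with $k\geq0$ and the $G_i$ non-empty and pairwise disjoint;
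\item $\Psi$ is empty, or $\Psi=\{\psi\}$ for some $\co{H}\psi\in\Sigma\setminus\Gamma$ with $G_1\cup\dots\cup G_k\subseteq H$.
\end{itemize}
A type \emph{meets} this demand if it includes $\Gamma^\Box\cup\Phi\cup\{\varphi_1,\dots,\varphi_k\}$ and is disjoint from $\Psi$. A set $S$ of types is \emph{saturated} if every demand of a member of $S$ is met by a member of $S$.
\end{definition}

\begin{proposition}\label{prop:types}
The following are equivalent:
\begin{enumerate}
\item $\neg\varphi_0\notin\PCL$;
\item $\varphi_0$ belongs to a member of a saturated set of types;
\item $\varphi_0$ is satisfiable in a finite reflexive persistent game frame.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{From 1 to 2.} Let $S$ consist of the sets $\Xi\cap\Sigma$, where $\Xi$ is a maximal $\PCL$-consistent set. These are types by $T$, and one of them contains $\varphi_0$. Consider a demand $(\Gamma^\Box,\Phi,\Psi)$ of $\Gamma=\Xi\cap\Sigma$, and let $\alpha$ be the conjunction of $\Gamma^\Box\cup\Phi\cup\{\varphi_1,\dots,\varphi_k\}$. By $\mathit{Per}$, the set $\Xi$ contains each $\co{G_i}(\varphi_i\wedge\co{G_i}\varphi_i)$, and it contains $\Box\Box\chi$ for each $\Box\chi\in\Gamma$. By $C2$ and $C5$ it contains $\co{G}\alpha$, where $G=G_1\cup\dots\cup G_k$. So $\alpha$ is consistent by $C1$. If $\Psi=\{\psi\}$ comes from $\co{H}\psi\notin\Xi$, then $\co{H}\alpha\in\Xi$, and so $\alpha\wedge\neg\psi$ is consistent by Proposition \ref{prop:derived}. In both cases a maximal consistent extension gives a member of $S$ that meets the demand.

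\emph{From 2 to 3.} Let $S$ be the saturated set. Put $\Gamma\preceq\Delta$ iff $\Gamma^\Box\subseteq\Delta$. This is a preorder. Let $\Pl(\Gamma)$ consist of the pledges
\[
\bigl(G,\ \{\Delta\in S:\varphi\in\Delta\text{ and }\co{G}\varphi\in\Delta\}\bigr)\qquad\text{for }\co{G}\varphi\in\Gamma\text{ with }G\neq\emptyset.
\]
Condition (V2) is immediate. Given a pact at $\Gamma$, choose for each of its pledges a formula of $\Gamma$ that gives rise to it, and let $\Phi$ be the set of these formulas. Any member of $S$ that meets a demand $(\Gamma^\Box,\Phi,\Psi)$ lies in the range of the pact. Taking $\Psi=\emptyset$ gives (V1).

Take the frame of Lemma \ref{lem:vote}, and make $p$ true at the types that contain it. We show by induction that a formula of $\Sigma$ is true at $\Gamma$ iff it belongs to $\Gamma$. The only non-trivial case is $\co{H}\psi$, where $H\neq A$. Suppose that $\co{H}\psi\in\Gamma$. If $H=\emptyset$, take the empty pact, and otherwise take the pact consisting of the pledge for $\co{H}\psi$. All types in its range contain $\psi$, so $\co{H}\psi$ is true at $\Gamma$. Suppose that $\co{H}\psi\notin\Gamma$. For any pact within $H$, the demand with $\Psi=\{\psi\}$ provides a type in its range that does not contain $\psi$. So $\co{H}\psi$ is false at $\Gamma$.

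\emph{From 3 to 1.} $\PCL$ is sound on such frames.
\end{proof}

We can now prove the main result.

\begin{theorem}[Completeness]\label{thm:complete}
Let $A$ be finite with $|A|\geq2$. A scheme is a law if and only if it is a theorem of $\PCL$, and if and only if it is valid in all finite reflexive persistent game frames.
\end{theorem}

\begin{proof}
The last two conditions are equivalent by Proposition \ref{prop:types}, and theorems are laws by Proposition \ref{prop:sound}. Suppose that $\varphi$ is false at a state $s_0$ of a finite reflexive persistent frame under a valuation $\lambda$. Take $M$, $w$, $f$ and $\sigma$ from Theorem \ref{thm:rep}. Since $f$ is a morphism, $\varphi$ is false at $M$ in $\mathcal{A}(M,w)$ under $\lambda_\sigma$. By \eqref{eq:game}, $(M,w)\not\models\varphi^\sigma$.
\end{proof}

So a scheme can be refuted by a finite game, with no epistemic reasoning. As a first application, every additional round of announcements adds power. The case $k=1$ is due to Dolgorukov \cite{dolgorukov}, whose example has a finite model and an epistemic goal.

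\begin{corollary}
Let $\emptyset\neq G\neq A$ and $k\geq1$. Then $\co{G}^kp\to\co{G}^{k+1}p$ is a law, and its converse is not.
\end{corollary}

\begin{proof}
The first claim follows from Proposition \ref{prop:derived}. For the second, apply Lemma \ref{lem:vote} to $S=\{0,\dots,k+1\}$ with $\up i=\{0,\dots,i\}$. Let $\Pl(i)$ consist of $(G,\{i\})$ and, if $i>0$, also $(G,\{i-1\})$. Then $i\in E_G(X)$ iff $X$ contains $i$ or $i-1$. If $p$ is true only at $0$, then $\co{G}^jp$ is true exactly at the states $i\leq j$. So the converse fails at $k+1$.
\end{proof}

We also obtain the modal logic of each single group announcement operator.

\begin{corollary}\label{cor:s4}
Let $\varphi$ be a formula of basic modal logic, and let $G\neq\emptyset$. With its box read as $[G]$, all $\GAL$ instances of $\varphi$ are valid iff $\varphi\in\mathbf{S4}$. With its box read as $\Box$, the formula $\varphi$ is a law iff $\varphi\in\mathbf{S4}$.
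\end{corollary}

\begin{proof}
Updating by true announcements of $G$ is a reflexive and transitive relation on pointed models \cite{agotnes10}, so $\mathbf{S4}$ is sound. If $\varphi\notin\mathbf{S4}$, then $\varphi$ fails at a point $s_0$ of a Kripke model on a finite preorder $(S,\preceq)$ \cite{brv}. Pick $a\in G$, and consider the game in which $a$ alone chooses any outcome in $\up s$ at $s$. If $a\in H$, then $X\subseteq E_H(X)$. If $a\notin H$, then $E_H(X)=\{s:\up s\subseteq X\}$. So the game is reflexive and persistent.

Take $M$, $w$, $f$ and $\sigma$ from Theorem \ref{thm:rep}. The empty coalition forces $\up f(N)$ at $f(N)$, so every announcement of $G$ that is true at $(N,w)$ leads to some $N'$ with $f(N)\preceq f(N')$. If $f(N)\preceq t$, then $G$ forces $\{t\}$, so one of these announcements leads to an $N'$ with $f(N')=t$. Thus $f$ is a bounded morphism of Kripke frames, and $\varphi^\sigma$ fails at $(M,w)$. Each $\sigma(p)$ can be written in $\GAL$. The second claim is the same argument with $G=A$.
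\end{proof}

Infinite epistemic models cannot be avoided in Theorem \ref{thm:complete}. The announcement game of a finite model can always move to a state whose only successor is itself. So all instances of $\Box\Diamond p\to\Diamond\Box p$ hold in finite models, although by Corollary \ref{cor:s4} this scheme is not a law.

\begin{theorem}\label{thm:pspace}
For each fixed finite $A$ with $|A|\geq2$, deciding whether a scheme is a law is PSPACE-complete.
\end{theorem}

\begin{proof}
See Appendix \ref{app:proofs}.
\end{proof}

Finally, we consider conversations of unbounded length. Extend schemes with fixed-point variables $Z$ and greatest fixed points $\nu Z.\varphi$, where $Z$ occurs only positively in $\varphi$. This is the language of the alternating-time $\mu$-calculus, which subsumes Alternating-time Temporal Logic \cite{ahk}. It can say, for instance, that $G$ has a strategy of announcements that eventually achieves $p$. We call its closed formulas \emph{$\mu$-schemes}. Following \eqref{eq:game}, a $\mu$-scheme is a \emph{law} if it is true at $M$ in $\mathcal{A}(M,w)$ under $\lambda_\sigma$, for all $M$, $w$ and $\sigma:P\to\mathcal{L}_{CAL}$.

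\begin{theorem}\label{thm:mu}
For each fixed finite $A$ with $|A|\geq2$, it is decidable in exponential time whether a $\mu$-scheme is a law.
\end{theorem}

\begin{proof}
See Appendix \ref{app:mu}.
\end{proof}

\section{Conclusion}

For two or more agents, restricting actions to public announcements adds exactly two axioms to Coalition Logic, namely reflexivity and persistence. The resulting logic is PSPACE-complete, and every countable game with the corresponding properties can be reproduced by announcements.

Three related questions are not settled here. The first is whether further schemes become valid when only epistemic formulas may be substituted, since our goals use $\Diamond$ to read the table. The second is to axiomatise the laws of finite models, which strictly include $\PCL$. The third concerns the interaction of group and coalition operators studied in \cite{ga18}. Corollary \ref{cor:s4} treats one group operator at a time, and we do not have an axiomatisation of the laws in the language with all operators $[G]$ and $\co{G}$.

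\begin{thebibliography}{99}

\bibitem{agotnes10} T. {\AA}gotnes, P. Balbiani, H. van Ditmarsch \& P. Seban (2010): Group announcement logic. \emph{Journal of Applied Logic} 8(1), pp. 62--81.

\bibitem{agotnes08} T. {\AA}gotnes \& H. van Ditmarsch (2008): Coalitions and announcements. In \emph{Proceedings of AAMAS 2008}, pp. 673--680.

\bibitem{agotnes16} T. {\AA}gotnes, H. van Ditmarsch \& T. French (2016): The undecidability of quantified announcements. \emph{Studia Logica} 104(4), pp. 597--640.

\bibitem{alechina23} N. Alechina, H. van Ditmarsch, T. French \& R. Galimullin (2023): The expressivity of quantified group announcements. \emph{Journal of Logic and Computation}, doi:10.1093/logcom/exac082.

\bibitem{ahk} R. Alur, T. A. Henzinger \& O. Kupferman (2002): Alternating-time temporal logic. \emph{Journal of the ACM} 49(5), pp. 672--713.

\bibitem{brv} P. Blackburn, M. de Rijke \& Y. Venema (2001): \emph{Modal Logic}. Cambridge University Press.

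\bibitem{cks} A. K. Chandra, D. C. Kozen \& L. J. Stockmeyer (1981): Alternation. \emph{Journal of the ACM} 28(1), pp. 114--133.

\bibitem{nofmp} H. van Ditmarsch, T. French \& R. Galimullin (2021): No finite model property for logics of quantified announcements. In \emph{Proceedings of TARK 2021}, arXiv:2106.11498.

\bibitem{dolgorukov} V. Dolgorukov (2026): Two consecutive coalition announcements can do more than one. arXiv:2612.30854.

\bibitem{galimullin21} R. Galimullin (2021): Coalition and relativised group announcement logic. \emph{Journal of Logic, Language and Information} 30(3), pp. 451--489.

\bibitem{ga18} R. Galimullin \& N. Alechina (2018): Coalition and group announcement logic (corrected version). arXiv:1810.02769.

\bibitem{gvd} V. Goranko \& G. van Drimmelen (2006): Complete axiomatization and decidability of alternating-time temporal logic. \emph{Theoretical Computer Science} 353, pp. 93--117.

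\bibitem{gjt} V. Goranko, W. Jamroga \& P. Turrini (2013): Strategic games and truly playable effectivity functions. \emph{Autonomous Agents and Multi-Agent Systems} 26(2), pp. 288--314.

\bibitem{hl} J. D. Hamkins \& B. L\"owe (2008): The modal logic of forcing. \emph{Transactions of the American Mathematical Society} 360(4), pp. 1793--1817.

\bibitem{hhi} W. H. Holliday, T. Hoshi \& T. F. Icard (2012): A uniform logic of information dynamics. In \emph{Advances in Modal Logic} 9, pp. 348--367.

\bibitem{ladner} R. E. Ladner (1977): The computational complexity of provability in systems of modal propositional logic. \emph{SIAM Journal on Computing} 6(3), pp. 467--480.

\bibitem{pauly} M. Pauly (2002): A modal logic for coalitional power in games. \emph{Journal of Logic and Computation} 12(1), pp. 149--166.

\bibitem{plaza} J. Plaza (2007): Logics of public communications. \emph{Synthese} 158(2), pp. 165--179.

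\bibitem{sf} S. Schewe \& B. Finkbeiner (2006): Satisfiability and finite model property for the alternating-time $\mu$-calculus. In \emph{Proceedings of CSL 2006}, LNCS 4207, pp. 591--605.

\bibitem{solovay} R. M. Solovay (1976): Provability interpretations of modal logic. \emph{Israel Journal of Mathematics} 25, pp. 287--304.

\end{thebibliography}

\appendix

\section{Laws of Iterated Announcements Are Decidable}\label{app:mu}

We use the following result of Schewe and Finkbeiner \cite{sf}. Satisfiability of the alternating-time $\mu$-calculus in game frames over $A$ is decidable in exponential time, and every satisfiable formula is satisfiable in a finite frame.

\begin{proof}[Proof of Theorem \ref{thm:mu}]
The inverse image under a morphism commutes with complements, arbitrary intersections and the operators $E_G$. Hence it commutes with the ordinal approximations of greatest fixed points, and morphisms preserve and reflect the truth of $\mu$-schemes.

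Replace $\Diamond$ by $\neg\Box\neg$. Let $\tau$ be the translation that commutes with all other constructs and satisfies
\[
\tau(\Box\psi)=\nu Z.(\tau(\psi)\wedge\Box Z),\qquad
\tau(\co{G}\psi)=\co{G}\,\nu Z.(\tau(\psi)\wedge\co{G}Z)\quad(\emptyset\neq G\neq A),
\]
where $Z$ is a new variable. The translation is linear. So it suffices to show that $\varphi$ is a law iff $\tau(\varphi)$ is valid in all game frames. Let $\Inv_G(X)$ be the largest $Y\subseteq X$ with $Y\subseteq E_G(Y)$. The translation replaces the operator $E_\emptyset$ by $\Inv_\emptyset$, and $E_G$ by $E_G\circ\Inv_G$.

\emph{From right to left.} In a persistent frame $\Inv_G(X)=X\cap E_G(X)$, and so $E_G(\Inv_G(X))=E_G(X)$. If the frame is also reflexive, then $\Inv_\emptyset(X)=E_\emptyset(X)$. By Proposition \ref{prop:sound}, $\varphi$ and $\tau(\varphi)$ therefore agree in every announcement game.

\emph{From left to right.} Suppose that $\tau(\varphi)$ is not valid. Then it fails at a state $s_0$ of a finite frame $\mathcal{G}$ under some valuation. Put $s\preceq t$ if $t$ is reachable from $s$ in zero or more steps, and let
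\[
\Pl(s)=\{(G,Y):G\neq\emptyset\text{ and }Y\cup\{s\}\subseteq E_G(Y)\}.
\]
Condition (V2) is clear, and (V1) holds because joint actions of disjoint coalitions can be combined. Let $\mathcal{G}'$ be the frame given by Lemma \ref{lem:vote}, with operators $E'_H$. Then $E'_\emptyset(X)=\{s:\up s\subseteq X\}=\Inv_\emptyset(X)$.

Let $\emptyset\neq H\neq A$. If $s\in E_H(\Inv_H(X))$, then $(H,\Inv_H(X))\in\Pl(s)$, so $s\in E'_H(X)$. Conversely, let $O\subseteq X$ be the range of a pact at $s$ within $H$. By combining the joint actions for its pledges, $H$ forces $O$ in $\mathcal{G}$ at every state of $O\cup\{s\}$. Hence $O\subseteq\Inv_H(X)$ and $s\in E_H(\Inv_H(X))$. Thus $E'_H=E_H\circ\Inv_H$.

It follows that $\varphi$ has the same truth set in $\mathcal{G}'$ as $\tau(\varphi)$ has in $\mathcal{G}$. So $\varphi$ fails at $s_0$ in $\mathcal{G}'$, and by Theorem \ref{thm:rep} it is not a law.
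\end{proof}

\section{Remaining Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition \ref{prop:derived}]
If $\varphi\to\psi$ is a theorem, then so is $\varphi\leftrightarrow(\psi\wedge\varphi)$, and monotonicity follows from $R1$ and $C4$. For item 1, apply $C5$ to $\co{G}\varphi$ and $\co{H\setminus G}\top$. Item 2 follows from $\mathit{Per}$ by monotonicity.

We prove item 3 by induction on $k$. The case $k=1$ follows from $C5$ and $C1$. For $k>1$, the induction hypothesis and monotonicity show that the antecedent implies $\co{G_1}\neg\co{H}\neg\varphi$. By the case $k=1$, this implies $\neg\co{H}\co{H}\neg\varphi$, and by item 2 it implies $\neg\co{H}\neg\varphi$.

Item 4 combines $C3$ with item 3 for $k=1$, $G_1=A$ and $H=\emptyset$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:vote}]
Identify $S$ with the integers modulo $|S|$. An action of $a$ at $s$ consists of an element of $S$ and a vote. The vote is either an abstention or a pledge $(G,Y)\in\Pl(s)$ with $a\in G$. A pledge $(G,Y)$ \emph{passes} if all members of $G$ vote for it. Each agent has one vote, so the pledges that pass form a pact. The outcome is the sum of the chosen elements if this sum lies in the range of the pact. Otherwise it is a fixed element of the range, which exists by (V1). Given the votes and the elements chosen by the others, any one agent can obtain any element of the range.

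If everybody abstains, the range is $\up s$, so the frame is reflexive. Let $H\neq A$. Given a pact within $H$, the members of $H$ can make all its pledges pass, and so force its range. Conversely, suppose that a joint action of $H$ forces $X$. If the other agents abstain, the pact that passes is within $H$, and an agent outside $H$ can obtain every element of its range. So this range is included in $X$.

For persistence, the case $H=A$ follows from $X\subseteq E_A(X)$. Let $H\neq A$, and let $O\subseteq X$ be the range of a pact at $s$ within $H$. For each $t\in O$ the same pledges form a pact at $t$ by (V2), and its range is included in $O$ because $\up t\subseteq\up s$. Hence $O\subseteq X\cap E_H(X)$, and $s\in E_H(X\cap E_H(X))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pspace}]
Hardness follows from Corollary \ref{cor:s4} and the PSPACE-hardness of $\mathbf{S4}$ \cite{ladner}. For membership, by Theorem \ref{thm:complete} it suffices to decide condition 2 of Proposition \ref{prop:types} in polynomial space.

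Consider the following game. Builder chooses a type containing $\varphi_0$. Then Challenger repeatedly chooses a demand of the current type, and Builder answers with a type that meets it. Builder loses if she cannot move, and wins as soon as a demand is repeated. If condition 2 holds, she wins by staying in the saturated set.

Suppose that condition 2 fails. Let $S_0$ be the set of all types, and let $S_{r+1}$ consist of the members of $S_r$ all of whose demands are met in $S_r$. The sequence stabilises at a saturated set, which by assumption has no type containing $\varphi_0$. Say that the types in $S_r\setminus S_{r+1}$ have \emph{rank} $r$. At a type of rank $r$, Challenger can choose a demand that is met only by types of smaller rank. If he always does so, the ranks strictly decrease. Moreover, he never repeats a demand, since each earlier demand was met by a type whose rank is at least the current one. So Builder loses.

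In any play, the first components of the demands increase under inclusion, so they take at most $|\Sigma|+1$ values. The second components have at most $n$ elements, and the third at most one. Hence a play contains at most $(|\Sigma|+1)^{n+2}$ different demands. The winner can therefore be determined in alternating polynomial time, which equals polynomial space \cite{cks}.
\end{proof}

\end{document}
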